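\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Direct Proofs for Random Walks on Hypergraphs\\ with Vertex Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random walks are a standard way to carry spectral methods from graphs to hypergraphs. Chitra and Raphael proved that a walk on a hypergraph with edge-independent vertex weights is a walk on the weighted clique graph, and they described the stationary distribution for edge-dependent vertex weights. In this paper, we obtain each of these results from a single identity. The equivalence theorem follows by rescaling the rows of the transition matrix, with no result about Markov chains and no connectivity assumption. The stationary distribution formula follows by exchanging two sums, and its constants can be computed with $O(|V||E|\min\{|V|,|E|\})$ operations. Finally, we prove a converse: if the vertex weights cannot be rescaled to be edge-independent, then the equivalence fails for almost all hyperedge weights.
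\end{abstract}

\section{Introduction}

A hypergraph records relations among groups of objects, where a graph records relations among pairs. Many learning algorithms access a hypergraph only through a random walk on its vertices, following Zhou et al.~\cite{zhou}. It is therefore useful to know when an ordinary graph would produce the same walk.

Agarwal et al.~\cite{agarwal} reduced several hypergraph Laplacians to graph Laplacians. Chitra and Raphael~\cite{cr} then studied walks in which a vertex $v$ carries a weight $\gamma_e(v)$ in each hyperedge $e$ containing it. The result they call their first main theorem says that, if $\gamma_e(v)$ does not depend on $e$, the walk is a walk on the clique graph. For general weights, they proved a formula for the stationary distribution, on which their mixing time bound and Laplacian comparison rest. Their model has since been used in clustering~\cite{hayashi}, community detection~\cite{eriksson}, and neural networks~\cite{zhang}.

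Both proofs in~\cite{cr} are indirect. The equivalence proof compares products of transition probabilities around all cycles, applies Kolmogorov's criterion, and then uses a lemma that builds a graph from the stationary distribution of an irreducible reversible chain. Zhang et al.~\cite{zhang} extended the theorem to a larger family of walks by setting up a general equivalence equation in a separate lemma and verifying it. The proof of the stationary distribution formula in~\cite{cr} solves an eigenvector problem on the hyperedges in three stages. It treats equal hyperedge weights by the Perron--Frobenius theorem, rational weights by duplicating hyperedges, and real weights by continuity of the spectral radius.

In this paper, we read both theorems off the definition of the walk,
\begin{equation}\label{eq:walk}
d(u)\,p_{u,v}=\sum_{e\ni u,v}\frac{\omega(e)\gamma_e(v)}{\delta(e)}.
\end{equation}
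Multiplying \eqref{eq:walk} by $\gamma(u)$ proves the equivalence theorem. Multiplying it by $\pi_u/d(u)$ and summing over $u$ proves the stationary distribution formula. The cycle products, Kolmogorov's criterion, the representation lemma, and the three-stage construction all drop out.

The ingredients have precedents. Our clique weights are those of~\cite{cr}, where they are derived from reversibility. Our expression for the constants in the stationary distribution also appears there, as a late step of the proof. The simplification is to take these two expressions as definitions. For non-lazy walks without vertex weights, a direct reduction to the clique graph appears in Kumar et al.~\cite{kumar} and Kamal and Bagchi~\cite{kamal}. The symmetry we use is the one that makes the marginal chain of a two-component Gibbs sampler reversible~\cite{lwk}. For the running time, we pass between a walk on vertices and a walk on hyperedges, as Avin et al.~\cite{avin} did in the unweighted case; Eriksson et al.~\cite{eriksson} use the corresponding weighted bipartite walk. We know of no earlier account that proves the two weighted theorems as we do, although computations this short may be folklore.

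Section~\ref{sec:notation} fixes notation. Section~\ref{sec:equiv} presents the equivalence theorem and a converse, which makes precise an empirical observation in~\cite{cr}. Section~\ref{sec:stat} treats the stationary distribution and notes an error in the mixing time bound of~\cite{cr}. The appendices contain complete proofs, which rely on none of the cited papers.

\section{Graphs, Hypergraphs, and Random Walks}\label{sec:notation}

A \emph{weighted graph} on a finite set $V$ is a symmetric nonnegative matrix $(w_{u,v})$ with positive row sums. Its edges are the pairs with $w_{u,v}>0$, loops included. The random walk on it moves from $u$ to $v$ with probability $w_{u,v}/\sum_x w_{u,x}$.

\begin{defn}
A \emph{hypergraph with edge-dependent vertex weights} $H=(V,E,\omega,\gamma)$ consists of a finite set $V$, a set $E$ of nonempty subsets covering $V$, numbers $\omega(e)>0$ for $e\in E$, and numbers $\gamma_e(v)>0$ for $v\in e\in E$. The vertex weights are \emph{edge-independent} if $\gamma_e(v)=\gamma(v)$ depends only on $v$.
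\end{defn}

We keep the notation of~\cite{cr}. The set $E(v)$ consists of the hyperedges containing $v$, and $E(u,v)=E(u)\cap E(v)$. The degrees are
\[
d(v)=\sum_{e\in E(v)}\omega(e),\qquad \delta(e)=\sum_{v\in e}\gamma_e(v).
\]
The \emph{clique graph} $G^H$ joins $u$ and $v$ whenever $E(u,v)\neq\emptyset$. As in~\cite{cr}, it has a loop at every vertex. We call $H$ \emph{connected} if $G^H$ is connected.

\begin{defn}
From a vertex $u$, the \emph{random walk on $H$} chooses $e\in E(u)$ with probability $A(u,e)=\omega(e)/d(u)$, and then moves to $v\in e$ with probability $B(e,v)=\gamma_e(v)/\delta(e)$. All other entries of $A$ and $B$ are zero.
\end{defn}

The rows of $A$ and $B$ sum to $1$, and the transition matrix $P=AB$ has the entries $p_{u,v}$ given by \eqref{eq:walk}. Two walks on $V$ are \emph{equivalent} if their transition matrices are equal.

\section{Equivalence with Random Walks on Graphs}\label{sec:equiv}

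We begin with the main theorem of~\cite{cr}. Connectivity is assumed throughout that paper, but it is not needed here.

\begin{theorem}[Chitra and Raphael]\label{thm:equiv}
If $H=(V,E,\omega,\gamma)$ has edge-independent vertex weights, then the edges of $G^H$ can be given positive weights so that the random walks on $H$ and $G^H$ are equivalent.
\end{theorem}

The walk on a graph is obtained by normalizing the rows of a symmetric matrix, so it suffices to rescale the rows of $P$ into a symmetric matrix. By \eqref{eq:walk}, the factor $\gamma(u)d(u)$ does this. Appendix~\ref{app:equiv} gives the full proof in three sentences.

The same step covers the extension by Zhang et al.~\cite{zhang}, for positive weights. Their walks satisfy $d(u)p_{u,v}=\sum_e c_eQ_1(u,e)Q_2(v,e)$, where $c_e$ depends only on $e$ and $d(u)$ normalizes the row. Each of their two sufficient conditions implies that $Q_2(u,e)=g(u)Q_1(u,e)$ for some positive function $g$. Multiplying by $g(u)$ then gives the symmetric expression $\sum_e c_eQ_2(u,e)Q_2(v,e)$.

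Next, we ask whether edge-independence is necessary. Multiplying all vertex weights in one hyperedge by a constant leaves the walk unchanged, so any converse must allow for such factors.

\begin{defn}
The vertex weights are \emph{separable} if there are positive numbers $a_e$ and $g(v)$ with $\gamma_e(v)=a_e\,g(v)$ for all $v\in e\in E$.
\end{defn}

This is the classical condition for $A$ and $B$ to be the two conditional distributions of one joint distribution~\cite{ap}. Chitra and Raphael gave an example of a hypergraph walk that is not a graph walk. They also observed in simulations that this behavior is typical, and left open how to formalize the observation. The following dichotomy does so.

\begin{theorem}\label{thm:converse}
Fix $V$, $E$, and $\gamma$, and let $H=(V,E,\omega,\gamma)$.
\begin{enumerate}
\item If $\gamma$ is separable, then for every $\omega$ the random walk on $H$ is equivalent to a random walk on $G^H$ with suitable weights.
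\item If $\gamma$ is not separable, then for Lebesgue-almost every $\omega\in(0,\infty)^E$ the random walk on $H$ is not equivalent to the random walk on any weighted graph on $V$.
\end{enumerate}
\end{theorem}

\section{Stationary Distribution and Mixing Time}\label{sec:stat}

\subsection{Stationary Distribution}

The next theorem is printed in Section~4 of~\cite{cr} with the word ``edge-independent'', but it is proved and used there for edge-dependent weights. We prove the general version.

\begin{theorem}\label{thm:stat}
Let $H=(V,E,\omega,\gamma)$ be a connected hypergraph with edge-dependent vertex weights. The stationary distribution $\pi$ of its random walk satisfies
\begin{equation}\label{eq:stat}
\pi_v=\sum_{e\in E(v)}\rho_e\,\omega(e)\gamma_e(v),
\qquad\text{where}\quad
\rho_e=\frac1{\delta(e)}\sum_{u\in e}\frac{\pi_u}{d(u)}>0.
\end{equation}
All the $\rho_e$ can be computed from $H$ with $O(|V||E|\min\{|V|,|E|\})$ arithmetic operations.
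\end{theorem}

The quantity $\rho_e\omega(e)\delta(e)=(\pi A)_e$ is the probability that a step of the stationary walk uses $e$. Thus \eqref{eq:stat} sorts the arrivals at $v$ by the hyperedge through which they come.

The operation count implies the bound $O(|E|^3+|E|^2|V|)$ of~\cite{cr}, and improves on it when hyperedges greatly outnumber vertices. For example, computing the $\rho_e$ was reported there to be infeasible for a dataset with $31028$ hyperedges and $5507$ vertices. By \eqref{eq:stat}, it suffices to solve a linear system with one unknown per vertex.

\subsection{Mixing Time}

The May 2019 arXiv version of~\cite{cr} also states the following bound, for vertex weights scaled so that every $\rho_e=1$:
\begin{equation}\label{eq:mix}
t_{mix}(\epsilon)\le\left\lceil\frac{8\beta_1}{\Phi^2}\log\frac{1}{2\epsilon\sqrt{d_{min}\beta_2}}\right\rceil .
\end{equation}
Here $t_{mix}(\epsilon)$ is the first time at which the walk is within total variation distance $\epsilon$ of $\pi$ from every starting vertex, $d_{min}=\min_v d(v)$, and
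\[
\beta_1=\min_{v\in e\in E}\frac{\gamma_e(v)}{\delta(e)},\qquad
\beta_2=\min_{v\in e\in E}\gamma_e(v),\qquad
\Phi=\min_{0<\pi(S)\le1/2}\frac{\sum_{u\in S,\,v\notin S}\pi_up_{u,v}}{\pi(S)}.
\]
We do not reprove \eqref{eq:mix}, because it is false as printed. In its derivation, the product of $2\beta_1$ and $\Phi^2/2$ is recorded as $\Phi^2/(4\beta_1)$, which moves $\beta_1$ to the numerator of the bound. Appendix~\ref{app:mix} gives a counterexample on four vertices. The error does not affect Theorems~\ref{thm:equiv} and~\ref{thm:stat}.

\section{Conclusion}

The equivalence theorem of Chitra and Raphael is a rescaling of the rows of the transition matrix, and their stationary distribution formula is the equation $\pi=\pi P$ grouped by hyperedge. These proofs remove the connectivity hypothesis from the first result and the $|E|^3$ term from the second. We also showed that, up to rescaling within hyperedges, edge-independent vertex weights are the only ones that give a graph walk for all hyperedge weights.

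One direction for further work is a quantitative form of Theorem~\ref{thm:converse}. Such a result would bound the distance from $P$ to the nearest graph walk, for typical $\omega$, in terms of the distance from $\gamma$ to the separable weights.

\begin{thebibliography}{99}

\bibitem{agarwal} S.~Agarwal, K.~Branson, and S.~Belongie. Higher order learning with graphs. In \emph{ICML}, 2006.

\bibitem{ap} B.~C. Arnold and S.~J. Press. Compatible conditional distributions. \emph{Journal of the American Statistical Association}, 84:152--156, 1989.

\bibitem{avin} C.~Avin, Y.~Lando, and Z.~Lotker. Simple random walks on radio networks (simple random walks on hyper-graphs). arXiv:0907.1678, 2009.

\bibitem{cr} U.~Chitra and B.~J. Raphael. Random walks on hypergraphs with edge-dependent vertex weights. In \emph{ICML}, PMLR 97:1172--1181, 2019. arXiv:1905.08287.

\bibitem{eriksson} A.~Eriksson, D.~Edler, A.~Rojas, and M.~Rosvall. Mapping flows on hypergraphs. arXiv:2101.00656, 2021.

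\bibitem{hayashi} K.~Hayashi, S.~G. Aksoy, C.~H. Park, and H.~Park. Hypergraph random walks, Laplacians, and clustering. arXiv:2006.16377, 2020.

\bibitem{kamal} R.~Kamal and A.~Bagchi. A Cheeger inequality for hypergraphs and its applications. arXiv:2609.16286, 2026.

\bibitem{kumar} T.~Kumar, S.~Vaidyanathan, H.~Ananthapadmanabhan, S.~Parthasarathy, and B.~Ravindran. Hypergraph clustering: a modularity maximization approach. arXiv:1812.10869, 2018.

\bibitem{lwk} J.~S. Liu, W.~H. Wong, and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81:27--40, 1994.

\bibitem{zhang} J.~Zhang, F.~Li, X.~Xiao, T.~Xu, Y.~Rong, J.~Huang, and Y.~Bian. Hypergraph convolutional networks via equivalency between hypergraphs and undirected graphs. arXiv:2203.16939, 2022.

\bibitem{zhou} D.~Zhou, J.~Huang, and B.~Sch\"olkopf. Learning with hypergraphs: clustering, classification, and embedding. In \emph{NIPS}, 2006.

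\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:equiv}}\label{app:equiv}

\begin{proof}
Multiply \eqref{eq:walk} by $\gamma(u)$ and call the result $w_{u,v}$:
\begin{equation}\label{eq:weights}
w_{u,v}\;:=\;\gamma(u)d(u)\,p_{u,v}\;=\;\gamma(u)\gamma(v)\sum_{e\in E(u,v)}\frac{\omega(e)}{\delta(e)}.
\end{equation}
The last expression is symmetric in $u$ and $v$, positive on the edges of $G^H$, and zero elsewhere, so $w$ is a weighting of $G^H$. The middle expression shows that row $u$ of $w$ sums to $\gamma(u)d(u)$, and hence that $w_{u,v}/\sum_xw_{u,x}=p_{u,v}$.
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}

\begin{proof}
If $\gamma_e(v)=a_eg(v)$, then $a_e$ cancels from $\gamma_e(v)/\delta(e)$. Part~1 is therefore Theorem~\ref{thm:equiv} for the vertex weights $g$.

For part~2, rescale so that $\delta(e)=1$ for all $e$. This changes neither the walk nor separability. Then
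\[
K_{u,v}:=d(u)p_{u,v}=\sum_{e\in E(u,v)}\omega(e)\gamma_e(v)
\]
is a linear form in $\omega$. Call $\omega\in(0,\infty)^E$ \emph{graphical} if the walk on $H$ is equivalent to the walk on some weighted graph $w$. In that case, the positive numbers $h(u)=\sum_xw_{u,x}/d(u)$ satisfy
\begin{equation}\label{eq:balance}
h(u)K_{u,v}=w_{u,v}=h(v)K_{v,u}.
\end{equation}
We distinguish two cases, according to whether
\begin{equation}\label{eq:local}
\gamma_e(u)\gamma_f(v)=\gamma_e(v)\gamma_f(u)\qquad\text{for all $e,f\in E$ and $u,v\in e\cap f$.}
\end{equation}

First, suppose that \eqref{eq:local} holds and that some $\omega$ is graphical. Fix $e$ and $u,v\in e$. Multiplying \eqref{eq:local} by $\omega(f)$ and summing over $f\in E(u,v)$ gives $\gamma_e(u)K_{u,v}=\gamma_e(v)K_{v,u}$. Dividing by \eqref{eq:balance}, whose sides are positive here, gives $\gamma_e(u)/h(u)=\gamma_e(v)/h(v)$. Thus $\gamma_e/h$ is constant on each $e$, and $\gamma$ is separable, contrary to assumption. So in this case no $\omega$ is graphical.

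Second, suppose that \eqref{eq:local} fails for some $e,f,u,v$. Then $e\ne f$, so after exchanging $e$ and $f$ if necessary there is a vertex $z\in e\setminus f$. Consider the polynomial
\[
F(\omega)=K_{u,v}K_{v,z}K_{z,u}-K_{v,u}K_{z,v}K_{u,z}.
\]
Multiply \eqref{eq:balance} over the pairs $(u,v),(v,z),(z,u)$ and cancel $h(u)h(v)h(z)$, as in the easy direction of Kolmogorov's criterion. This shows that $F$ vanishes at every graphical $\omega$. At the point with $\omega(e)=\omega(f)=1$ and all other coordinates zero, however,
\begin{align*}
F&=\big(\gamma_e(v)+\gamma_f(v)\big)\gamma_e(z)\gamma_e(u)-\big(\gamma_e(u)+\gamma_f(u)\big)\gamma_e(v)\gamma_e(z)\\
&=\gamma_e(z)\big(\gamma_e(u)\gamma_f(v)-\gamma_e(v)\gamma_f(u)\big)\ne0.
\end{align*}
So $F$ is a nonzero polynomial, and its zero set has measure zero.
\end{proof}

For an explicit example, take only the hyperedges $e=\{u,v,z\}$ and $f=\{u,v\}$, with $\omega\equiv1$, $\gamma_e\equiv1/3$, $\gamma_f(u)=1/3$, and $\gamma_f(v)=2/3$. Then $F=1/27$, so the walk is not a graph walk. This recovers the non-equivalence theorem of~\cite{cr}.

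\section{Proof of Theorem \ref{thm:stat}}

To speak of \emph{the} stationary distribution, one needs the following textbook fact. We include the standard argument for completeness.

\begin{lemma}\label{lem:stat}
If $H$ is connected, the real solutions of $xP=x$ are the multiples of one positive probability vector $\pi$.
\end{lemma}

\begin{proof}
The rows of $P-I$ sum to zero, so a solution $x\neq0$ exists. For any such $x$ we have $|x|\le|x|P$ entrywise, and equality holds because both sides have the same sum. Hence $|x|+x$ and $|x|-x$ are nonnegative solutions with disjoint supports. A nonnegative solution that is positive at a vertex is positive at its neighbors, and so everywhere. Thus $x$ is strictly positive or strictly negative. In particular, no nonzero solution has sum zero, so the solution space is one-dimensional.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Substitute \eqref{eq:walk} into $\pi=\pi P$ and exchange the sums:
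\[
\pi_v=\sum_{u\in V}\frac{\pi_u}{d(u)}\sum_{e\in E(u,v)}\frac{\omega(e)\gamma_e(v)}{\delta(e)}
=\sum_{e\in E(v)}\bigg(\frac1{\delta(e)}\sum_{u\in e}\frac{\pi_u}{d(u)}\bigg)\omega(e)\gamma_e(v).
\]
This is \eqref{eq:stat}, and $\rho_e>0$ because $\pi$ is positive.

For the operation count, it suffices to find any $x\ne0$ with $xP=x$. Dividing $x$ by its sum gives $\pi$, and \eqref{eq:stat} then gives all the $\rho_e$ in $O(|V||E|)$ operations. Let $k=\min\{|V|,|E|\}$, and form whichever of $AB$ and $BA$ is $k\times k$, in $O(|V||E|k)$ operations. Its rows sum to $1$, so it has a nonzero left fixed vector $y$, which Gaussian elimination finds in $O(k^3)$ operations. If the matrix is $AB$, take $x=y$. If it is $BA$, take $x=yB$; then $xA=y$, so $x\neq0$ and $xP=yB=x$. Since $k^3\le|V||E|k$, the total cost is $O(|V||E|k)$.
\end{proof}

\section{Counterexample to the Mixing Time Bound in Earlier Work}\label{app:mix}

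Let $0<\eta\le1$. Take the hyperedges $\{a,b,z\}$ and $\{b,c\}$, with $\omega\equiv1$ and edge-independent vertex weights
\[
\gamma(a)=\gamma(b)=\gamma(c)=\frac1{4+\eta},\qquad\gamma(z)=\frac{\eta}{4+\eta}.
\]
The numbers $\gamma(v)d(v)$ sum to $1$, so the symmetry of \eqref{eq:weights} gives $\pi_v=\gamma(v)d(v)$. By \eqref{eq:stat}, $\rho_e=1$ for both hyperedges. We also have $d_{min}=1$, $\beta_1\le\eta/2$, and $\beta_2\ge\eta/5$.

Every vertex other than $b$ moves to $b$ with probability at least $1/3$. The stationary flow across a cut is the same in both directions, so it is at least one third of the mass of the side not containing $b$. Hence $\Phi\ge1/3$. For $\epsilon=1/10$, the right side of \eqref{eq:mix} is therefore at most
\[
\left\lceil36\,\eta\log\big(5\sqrt{5/\eta}\,\big)\right\rceil,
\]
which equals $1$ for small $\eta$. But a walk started at $a$ cannot be at $c$ at time $0$ or $1$, while $\pi_c\ge1/5$. So $t_{mix}(1/10)\ge2$, contradicting \eqref{eq:mix}.

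\end{document}
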